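\documentclass[10pt,twocolumn,conference]{IEEEtran}
\usepackage{amsmath,amsfonts,amssymb}
\usepackage{cite}

\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{example}{Example}

\newcommand{\set}[1]{\mathcal{#1}}
\newcommand{\V}{\set{V}}\newcommand{\E}{\set{E}}
\newcommand{\A}{\set{A}}\newcommand{\B}{\set{B}}
\newcommand{\D}{\set{D}}\newcommand{\J}{\set{J}}
\newcommand{\K}{\set{K}}\newcommand{\T}{\set{T}}
\newcommand{\U}{\set{U}}\newcommand{\W}{\set{W}}
\newcommand{\opO}{\mathsf{O}}\newcommand{\opI}{\mathsf{I}}
\newcommand{\opS}{\mathsf{S}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\An}{An}

\title{Network Coding for General Tasks: An Ordered Dependence Bound,
Tight on Acyclic Networks with Non-Signaling Assistance}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

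\begin{abstract}
The functional dependence bound of Thakor, Grant and Chan limits the
total rate of independent messages in an acyclic network of noiseless
links. We extend it to every task that is specified by a conditional
distribution of the nodes' outputs given their inputs, over finite
alphabets. The new bound has one inequality for each ordering of the
nodes. It holds for ordinary codes, and also when all nodes share a
non-signaling box. With such a box it is tight: on $N$ nodes, a task
that satisfies the bound can be performed in one shot, within total
variation $\epsilon$ on every input, using
$\log(1/\epsilon)+O(N\log N)$ extra bits per link. For correlated
memoryless sources and lossless function demands we obtain a
single-letter outer bound for ordinary codes, which is the exact region
under non-signaling assistance. It implies the functional dependence
bound for correlated sources. On some networks with $k$ sinks it
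improves, by a factor approaching $k$, on every bound that uses only
the joint entropies of the sources, including the linear programming
bound.
\end{abstract}

\section{Introduction}

Coding at intermediate nodes lets a network deliver one source to many
sinks at the min-cut rate \cite{ACLY,LYC}. No comparable answer is
known for several sources. The general problem is tied to the
characterization of entropy functions \cite{CG}, and its polymatroid
relaxation, the linear programming (LP) bound \cite{Yeung}, has
exponentially many variables.

This has motivated bounds that can be read from the graph. Thakor,
Grant and Chan \cite[Theorem 2]{TGC09} showed that the total rate of
independent sources is at most the capacity of any edge set that
determines all variables through the encoding and decoding constraints.
Related results are the progressive $d$-separating edge-set bound
\cite{KS}, informational dominance \cite{HKL} and the generalized
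network sharing bound \cite{KATW}. The functional dependence bound was
later extended to correlated sources \cite[Theorem 2]{TGC16}, where it
was found to be the best of the known graph-theoretic bounds. Like the
LP bound, it sees the sources only through their joint entropies.
Bounds that use more of the distribution, by way of auxiliary random
variables, appear in \cite{GYJ,TCG}.

In this paper we extend the functional dependence bound from message
delivery to arbitrary tasks, and identify a class of codes for which
the extension is tight. Throughout, networks are acyclic, links are
noiseless and alphabets are finite. A task is a conditional
distribution $R(z|x)$, where node $v$ is given $x_v$ and produces
$z_v$. Theorem~\ref{thm:main} states that for every ordering
$v_1,\dots,v_N$ of the nodes, the edges that point backward must
together carry at least
\[
\log\ \max_{x_{v_1}}\sum_{z_{v_1}}\cdots
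\max_{x_{v_N}}\sum_{z_{v_N}}R(z|x)
\]
bits. If all nodes share a non-signaling box, these conditions also
suffice for performing the task approximately, with an overhead that
does not depend on the task.

For correlated memoryless sources and lossless function demands, this
gives a single-letter outer bound that is exact under non-signaling
assistance (Theorem~\ref{thm:lossless}). It contains the two bounds of
\cite[Theorem 2]{TGC09} and \cite[Theorem 2]{TGC16}
(Corollary~\ref{cor:fd}). Already for ordinary codes, it can be tight
where all bounds based on joint entropies miss by a factor close to the
number of sinks (Theorem~\ref{thm:gap}). We also find the assisted
rate--distortion region when every source node reaches every sink
(Theorem~\ref{thm:lossy}). For ordinary codes and independent messages
held at single nodes, the single-letter bound is no tighter than that
of \cite[Theorem 2]{TGC16}.

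Several ingredients have precedents. On a single edge the quantity
displayed above is the non-signaling simulation cost of a channel found
by Cubitt, Leung, Matthews and Winter \cite{CLMW}. Orderings underlie
the description of network sharing cuts as feedback edge sets
\cite{SAD} and the directed cut-set bound \cite{KK}. Changing a joint
law while keeping each receiver's marginal is Sato's argument
\cite{Sato}. Unal and Wagner \cite{UW} combine it with orderings for
one broadcast link with side information. Yao and Jafar determined the
non-signaling capacity regions of broadcast and multiple access
channels \cite{YJbc,YJmac}, and the starting point of our construction
is in the spirit of their authentication schemes \cite{YJcsit}. Holden
and Kalai \cite{HK} convert sub-non-signaling strategies into
non-signaling ones at a loss depending only on the number of parties,
and Lemma~\ref{lem:dom} is a statement of that kind. The main new step
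here is the achievability part of Theorem~\ref{thm:main}, for every
task on every acyclic network.

Section~\ref{sec:background} defines the codes and recalls the earlier
bounds. Section~\ref{sec:ordered} develops the tools.
Section~\ref{sec:bound} proves the main theorem and its consequences.

\emph{Notation}: Calligraphic letters denote sets, and
$x_\T=(x_v:v\in\T)$. An ordering $\pi$ of the nodes is also written
$\prec$, and $x_{\prec v}$, $x_{\preceq v}$ are the corresponding
initial segments of $x$. For an edge set $\B$ we put
$C(\B)=\sum_{e\in\B}C_e$ and $M(\B)=\prod_{e\in\B}M_e$. Logarithms are
to base two.

\section{Background}\label{sec:background}

\subsection{Non-Signaling Boxes}

Let $\V$ be a set of $N$ parties. Party $v$ has an input $\alpha_v$ and
an output $\beta_v$, both from finite sets. A \emph{kernel} is a
nonnegative function $Q(\beta|\alpha)$ with
$\sum_\beta Q(\beta|\alpha)=1$ for all $\alpha$.

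\begin{definition}
A real function $F(\beta|\alpha)$ is \emph{balanced} if, for every $v$,
the sum $\sum_{\beta_v}F(\beta|\alpha)$ does not depend on $\alpha_v$.
A \emph{non-signaling (NS) box} is a balanced kernel.
\end{definition}

The marginal of an NS box on $\beta_\T$ depends only on $\alpha_\T$.
Hence for every ordering the box factors into conditional
distributions,
\begin{equation}\label{eq:factor}
Q(\beta|\alpha)=\prod_{v}Q_v(\beta_v\mid\alpha_{\preceq v},\beta_{\prec v}),
\end{equation}
so the parties can use it one after another in any order.

\subsection{Network Coding and Capacity Bounds}

The network is a directed acyclic graph $(\V,\E)$ with $N$ nodes. Let
$\An(w)$ consist of $w$ and all nodes with a directed path to $w$. A
set $\K$ is \emph{ancestral} if $\An(w)\subseteq\K$ for all $w\in\K$.
For such a set, $\E_\K$ denotes the edges with head, and hence both
ends, in $\K$.

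Node $v$ is given $x_v$ and produces $z_v$. Edge $e$ carries one of
$M_e$ symbols. We write $u_e$ for the symbol sent by its tail and
$u'_e$ for the symbol received by its head.

\begin{definition}
An \emph{NS code} is an NS box $Q(z,u|x,u')$ in which
\begin{align*}
\alpha_v&=(x_v,\ u'_e: e\text{ enters }v),\\
\beta_v&=(z_v,\ u_e: e\text{ leaves }v).
\end{align*}
The nodes use the box in topological order with $u'=u$. The code
\emph{implements} the kernel $R(z|x)=\sum_u Q(z,u|x,u)$. It is
\emph{ordinary} if each $\beta_v$ is a function of $\alpha_v$.
\end{definition}

Codes that use shared randomness or shared entanglement are NS codes. A
sequence of codes, indexed by a block length $n$, is \emph{within}
$C=(C_e\geq0:e\in\E)$ if $\limsup_n\frac1n\log M_e\le C_e$ for all $e$.

In the \emph{lossless problem}, the nodes observe $n$ independent
copies of $X=(X_v:v\in\V)\sim P$. Node $w$ demands the $n$ values of
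$Z_w=f_w(X_{\An(w)})$, where $f_w$ is defined on the whole product
alphabet. It is a \emph{sink} if $f_w$ is not constant. We call $C$
\emph{achievable} for a class of codes if some sequence in that class,
within $C$, meets all demands with probability tending to one.

The \emph{session model} of \cite{TGC09,TGC16} is a special case. It
has sources $Y_s$, $s\in\set S$, and $X_v$ and $Z_v$ list the sources
available and demanded at $v$. We assume that a source demanded at $w$
is available somewhere in $\An(w)$. Consider the following rule: once
all sources available at $v$ and all edge variables entering $v$ are
known, $v$ is \emph{processed}, and its outgoing edge variables and
demanded sources become known. A set $\{U_\A,Y_{\W^c}\}$ of edge and
source variables is \emph{determining} if, starting from it, the rule
makes every variable known. The maximal irreducible sets of
\cite{TGC09,TGC16} are determining. For these sets,
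\cite[Theorem 2]{TGC16} states that every $C$ achievable by ordinary
codes satisfies
\begin{equation}\label{eq:fd}
H(Y_\W\mid Y_{\W^c})\le C(\A).
\end{equation}
The bound of \cite{TGC09} is the case of independent sources with
$\W=\set S$.

\section{Ordered Values}\label{sec:ordered}

\begin{definition}[Ordered value]
For $F\ge0$ and an ordering $\pi=(v_1,\dots,v_N)$, let
\[
\omega_\pi(F)=\max_{\alpha_{v_1}}\sum_{\beta_{v_1}}\cdots
\max_{\alpha_{v_N}}\sum_{\beta_{v_N}}F(\beta|\alpha).
\]
\end{definition}

Evaluating from the inside gives the following properties.
\begin{enumerate}
\item[(P1)] $\omega_\pi$ is monotone, positively homogeneous and
subadditive.
\item[(P2)] $\omega_\pi(FG)=\omega_\pi(F)\,\omega_\pi(G)$ if $F$ and
$G$ are functions of complementary sets of input and output
coordinates, each value being taken over its own coordinates.
\item[(P3)] Replacing each maximum by an average, which may depend on
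the earlier variables, cannot increase the value.
\item[(P4)] $\omega_\pi(F)=1$ if $F$ is a kernel in which, for all $v$,
the law of $\beta_{\preceq v}$ depends only on $\alpha_{\preceq v}$.
\end{enumerate}

\subsection{Boxes}

For a real function $F(\beta|\alpha)$ define
\[
\|F\|=\min\{t\ge 0: |F|\le tQ\text{ for some NS box }Q\}.
\]
The NS boxes form a compact convex set that contains the uniform
kernel. So the minimum exists and defines a norm, and $|F|\le G$
implies $\|F\|\le\|G\|$.

\begin{lemma}[Domination]\label{lem:dom}
For $F\ge0$ we have $\|F\|\le\sum_\pi\omega_\pi(F)$, where the sum is
over all $N!$ orderings.
\end{lemma}
\begin{IEEEproof}
Put $q_\V=F$, and for $\U\neq\V$ define recursively
\[
q_\U(\beta_\U|\alpha_\U)=\sum_{v\notin\U}\max_{\alpha_v}
\sum_{\beta_v}q_{\U\cup v}.
\]
Subadditivity of the maximum gives
$q_\emptyset\le\sum_\pi\omega_\pi(F)$. For every $\alpha$ we also have
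\begin{equation}\label{eq:q}
\sum_{v\notin\U}\sum_{\beta_v}q_{\U\cup v}\le q_\U .
\end{equation}

Add a letter $\bot$ to every output alphabet. At the output in which
the parties of $\T$ give original letters $\beta_\T$ and all others
give $\bot$, set
\[
\tilde F=\sum_{\U\supseteq\T}(-1)^{|\U\setminus\T|}m_\U,\qquad
m_\U=\sum_{\beta_{\U\setminus\T}}q_\U(\beta_\U|\alpha_\U).
\]
Let $s_j$ be the sum of the $m_\U$ with $|\U\setminus\T|=j$. Summing
\eqref{eq:q} over these $\U$ and over $\beta_{\U\setminus\T}$ gives
$(j+1)s_{j+1}\le s_j$. Thus $\tilde F=s_0-s_1+s_2-\cdots\ge0$.

Now fix $v$ and the outputs of the other parties, and let $\T$ be the
set of those others that give original letters. The output $\bot$ at
$v$ contributes the sum displayed above. The original letters at $v$
together contribute
\[
\sum_{\U\supseteq\T\cup v}(-1)^{|\U\setminus\T|-1}m_\U .
\]
All terms with $v\in\U$ cancel, and the rest do not involve $\alpha_v$.
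So $\tilde F$ is balanced. Its total mass is $q_\emptyset$, because
$\sum_{\T\subseteq\U}(-1)^{|\U\setminus\T|}=0$ for $\U\ne\emptyset$.

Finally, $\tilde F=F$ on outputs without $\bot$. Let each party merge
$\bot$ into a fixed original letter. The result is $q_\emptyset$ times
an NS box, and it dominates $F$.
\end{IEEEproof}

Let $\opO_v$ and $\opI_v$ be the operators that average a function
uniformly over $\beta_v$ and over $\alpha_v$ respectively. They are
idempotent and they all commute. They map NS boxes to NS boxes, so they
do not increase the norm. Put $\opS_v=\opO_v(1-\opI_v)$. Then $F$ is
balanced exactly when $\opS_vF=0$ for all $v$.

\begin{lemma}[Repair]\label{lem:repair}
Let $Q^0$ be a kernel with $\|\opS_vQ^0\|\le\eta$ for all $v$. Then
there is an NS box $Q\ge Q^0/(1+t)$, where $t=3^N\eta/2$.
\end{lemma}
\begin{IEEEproof}
Number the parties and let $F=\prod_{v}(1-\opS_v)Q^0$. Since $\opS_v$
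is idempotent, $F$ is balanced, so $\sum_\beta F$ is a constant. Since
$\opI_v\opS_v=0$, the functions $F$ and $Q^0$ have the same average
over $(\alpha,\beta)$. Hence this constant is $1$. We have
\[
Q^0-F=\sum_{j=1}^N(1-\opS_1)\cdots(1-\opS_{j-1})\,\opS_jQ^0,
\]
and each $1-\opS_v$ multiplies the norm by at most $3$. So
$\|Q^0-F\|\le t$. Choose an NS box $Q'$ with $|Q^0-F|\le tQ'$. Then
$Q=(F+tQ')/(1+t)$ is balanced, has mass one, and is at least
$Q^0/(1+t)\geq 0$.
\end{IEEEproof}

Neither lemma loses a factor that depends on the alphabets.

\subsection{Networks}

\begin{definition}[Ordered cut]
For an ordering $\pi$ of $\V$, let $\B_\pi$ be the set of edges whose
head precedes their tail. A kernel $R(z|x)$ \emph{fits} the sizes
$(M_e)$ if
\begin{equation}\label{eq:fit}
\omega_\pi(R)\le M(\B_\pi)\quad\text{for every ordering }\pi .
\end{equation}
\end{definition}

The set $\B_\pi$ is empty exactly when $\pi$ is topological.

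\begin{example}[Butterfly network]
For $i=1,2$, node $s_i$ holds a message from $\set Y_i$ that is
demanded at $t_i$. The edges are $s_i\to m$, $m\to m'$, $m'\to t_i$,
$s_1\to t_2$ and $s_2\to t_1$. Let $R$ be exact delivery, and take
\[
m'\prec t_1\prec s_1\prec t_2\prec s_2\prec m .
\]
Each sink precedes its source, so
$\omega_\pi(R)=|\set Y_1||\set Y_2|$. The backward edges are $m\to m'$
and $s_2\to t_1$. They form one of the two-edge maximal irreducible
sets listed in \cite{TGC09}.
\end{example}

\begin{lemma}[Ancestral marginals]\label{lem:anc}
Suppose $R$ fits $(M_e)$ and $\K$ is ancestral. Then the marginal
$R_\K$ of $R$ on $z_\K$ depends only on $x_\K$. Moreover, for every
ordering $\pi$, with restriction $\pi|\K$,
\[
\omega_{\pi|\K}(R_\K)\le M(\B_\pi\cap\E_\K).
\]
\end{lemma}
\begin{IEEEproof}
Fix a topological order of $\K^c$. Let $\bar\pi$ be $\pi|\K$ followed
by this order, so that $\B_{\bar\pi}=\B_\pi\cap\E_\K$. Let
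$r(z_\K|x_\K)$ be obtained from $R$ by carrying out the maxima and sums
of the nodes in $\K^c$. It does not depend on $\pi$, and
\[
\omega_{\pi|\K}(r)=\omega_{\bar\pi}(R)\le M(\B_\pi\cap\E_\K).
\]
By (P3), $r(z_\K|x_\K)\ge\sum_{z_{\K^c}}R(z|x)$ for every $x$. Taking
$\pi$ topological and using (P3) again gives $\sum_{z_\K}r\le1$. So
equality holds for every $x$, and $r=R_\K$.
\end{IEEEproof}

\section{Ordered Dependence Bound}\label{sec:bound}

\begin{theorem}[Ordered Dependence Bound]\label{thm:main}
Consider an acyclic network with $N$ nodes, positive integers $(M_e)$,
and a kernel $R(z|x)$ on finite alphabets.
\begin{enumerate}
\item[(a)] If an NS code with edge sizes $(M_e)$ implements $R$, then
$R$ fits $(M_e)$. In particular, this holds for ordinary codes.
\item[(b)] If $R$ fits $(M_e)$, then for every integer $L\ge1$ some NS
code with edge sizes $(LM_e)$ implements a kernel $R'$ with
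\[
R'(z|x)\ge\Bigl(1-\frac{2\cdot6^NN!}{L}\Bigr)R(z|x)
\quad\text{for all }x,z .
\]
\end{enumerate}
\end{theorem}

Taking $L=\lceil2\cdot6^NN!/\epsilon\rceil$ gives total variation at
most $\epsilon$ on every input, at a cost of
$\log(1/\epsilon)+O(N\log N)$ bits per edge.

\begin{IEEEproof}[Proof of (a)]
Fix $\pi$. For an assignment $g$ of symbols to $\B_\pi$, let
$W_g(z|x)=\sum_uQ(z,u|x,u')$, where $u'_e=g_e$ on $\B_\pi$ and
$u'_e=u_e$ elsewhere. Keeping only the terms with $u_{\B_\pi}=g$ shows
that $R\le\sum_gW_g$.

By \eqref{eq:factor}, $W_g$ is the kernel obtained by running the nodes
in the order $\pi$, since each edge input is then either fixed by $g$
or produced by an earlier node. So $\omega_\pi(W_g)=1$ by (P4). There
are $M(\B_\pi)$ assignments $g$, and (P1) gives \eqref{eq:fit}.
\end{IEEEproof}

\begin{IEEEproof}[Proof of (b)]
Put $M'_e=LM_e$, and add a letter $*$ to the alphabet of each $z_v$.
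For ancestral $\K$, possibly empty, define the kernel
\[
R^*_\K(z|x)=R_\K(z_\K|x_\K)\,\one[z_v=*\text{ for all }v\notin\K].
\]

\emph{Step 1: a kernel that performs the task.} Let $\J=\J(u,u')$ be
the set of nodes $w$ such that $u=u'$ on $\E_{\An(w)}$. This set is
ancestral, and $u=u'$ on $\E_\J$. Define
\[
Q^0(z,u|x,u')=R^*_{\J}(z|x)/M'(\E).
\]
Thus the edge symbols are uniform, and a node gives its output only if
every symbol upstream of it arrived intact. If $u'=u$ then $\J=\V$, so
\begin{equation}\label{eq:honest}
\sum_uQ^0(z,u|x,u)=R(z|x).
\end{equation}
The kernel $Q^0$ need not be balanced. We show that
Lemma~\ref{lem:repair} applies with a small $\eta$.

\emph{Step 2: the part that signals.} Fix $v$, let
$\D=\{w:v\in\An(w)\}$, and put
\[
G=R^*_{\J\setminus\D}(z|x)/M'(\E).
\]
The set $\J\setminus\D$ is ancestral, omits $v$, and does not depend on
the symbols received by $v$. Hence $G$ does not depend on $\alpha_v$,
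and $\opS_vG=0$.

If $\J\cap\D\subseteq\{v\}$, then $Q^0$ and $G$ have the same sum over
$z_v$. Let $\Delta$ equal $Q^0-G$ at those $(u,u')$ for which $\J$
meets $\D\setminus v$, and zero elsewhere. Then
$\opO_v(Q^0-G)=\opO_v\Delta$, so
\begin{equation}\label{eq:delta}
\|\opS_vQ^0\|=\|(1-\opI_v)\opO_v\Delta\|\le2\|\opO_v\Delta\| .
\end{equation}
Split according to the value $\T$ of $\J$. This bounds $|\Delta|$ by a
sum of at most $2^{N+1}$ functions
\[
F=R^*_\K(z|x)\,\one[u=u'\text{ on }\E_\T]/M'(\E),
\]
where $\T$ is a fixed ancestral set that meets $\D\setminus v$, and
$\K$ is $\T$ or $\T\setminus\D$.

\emph{Step 3: each term is small.} Since $\T$ meets $\D\setminus v$,
some edge $e\in\E_\T$ leaves $v$. Let $F'$ be the average of $F$ over
$u_e$. This replaces the factor $\one[u_e=u'_e]$ by $1/M'_e$. As $u_e$
is part of $\beta_v$, we have $\opO_vF=\opO_vF'$.

The function $F'$ is the product of $R^*_\K$ and one factor for each
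edge. For an ordering $\pi$, the edge factors have the following
ordered values.
\begin{itemize}
\item An edge $d\notin\E_\T$ has the factor $1/M'_d$, with value $1$.
\item The edge $e$ has the factor $1/(M'_e)^2$, with value $1/M'_e$.
\item An edge $d\in\E_\T\setminus e$ has the factor
$\one[u_d=u'_d]/M'_d$. If $d\notin\B_\pi$, the maximum over $u'_d$ is
inside the sum over $u_d$, and the value is $1$. If $d\in\B_\pi$, it is
outside, and the value is $1/M'_d$.
\end{itemize}
Write $\B=\B_\pi\cap\E_\K$, which is a subset of $\E_\T$. By (P2) and
Lemma~\ref{lem:anc},
\[
\omega_\pi(F')\le\frac{M(\B)}{M'(\B\cup e)}\le\frac1L ,
\]
because $\B\cup e$ is not empty. Lemma~\ref{lem:dom} now gives
$\|\opO_vF\|\le\|F'\|\le N!/L$.

\emph{Step 4: repair.} By \eqref{eq:delta},
$\|\opS_vQ^0\|\le2^{N+2}N!/L$ for every $v$. Lemma~\ref{lem:repair}
gives an NS box $Q\ge Q^0/(1+t)$ with $t=2\cdot6^NN!/L$. Let each node
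replace $*$ by a fixed letter. By \eqref{eq:honest}, the resulting code
implements $R'\ge R/(1+t)\ge(1-t)R$.
\end{IEEEproof}

\subsection{Memoryless Sources}

For a joint law of $(X,Z)$ and an ordering $\pi$, define
\begin{align}
I_\pi(X,Z)&=H(X)-\sum_vH(X_v\mid X_{\prec v},Z_{\prec v})\label{eq:I1}\\
&=\sum_vH(Z_v\mid X_{\preceq v},Z_{\prec v})-H(Z|X).\label{eq:I2}
\end{align}
The two forms agree by the chain rule for $H(X,Z)$. This quantity is a
directed information \cite{Massey}, taken along the nodes rather than
in time. By \eqref{eq:I1}, it cannot increase when some of the $Z_v$
are replaced by constants.

\begin{lemma}\label{lem:conv}
Feed an NS code with $n$ independent letters $X^n$ of any common law,
and let $\hat Z^n$ be its output. If $\tau$ is independent and uniform
on $\{1,\dots,n\}$, then the $\tau$th letters satisfy
\[
I_\pi(X^{(\tau)},\hat Z^{(\tau)})\le\tfrac1n\log M(\B_\pi)
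\quad\text{for every }\pi .
\]
\end{lemma}
\begin{IEEEproof}
Let the code implement $R$. On sequences, put
$p(x,z)=\prod_v\Pr(x_v|x_{\prec v},z_{\prec v})$, choosing conditional
laws arbitrarily on null events. By \eqref{eq:I1}, Jensen's inequality
and (P3),
\begin{align*}
I_\pi(X^n,\hat Z^n)&=\mathbb E\log\frac{p(X^n,\hat Z^n)}{\Pr(X^n)}\\
&\le\log\sum_{x,z}p(x,z)R(z|x)\le\log\omega_\pi(R).
\end{align*}
This is at most $\log M(\B_\pi)$ by Theorem~\ref{thm:main}(a). Next,
$H(X^n)=nH(X^{(\tau)})$. By subadditivity, and since conditioning
reduces entropy, each conditional entropy in \eqref{eq:I1} for the
sequences is at most $n$ times the one for the $\tau$th letters. So
$nI_\pi(X^{(\tau)},\hat Z^{(\tau)})\le I_\pi(X^n,\hat Z^n)$.
\end{IEEEproof}

\begin{lemma}\label{lem:types}
For each $n$, let $R_n(\cdot|x)$ be uniform on the sequences $z$ for
which $(x,z)$ has a prescribed joint type $P_x$. Suppose that
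$\omega_\pi(R_n)=1$ for every topological $\pi$, and that
\[
\limsup_n\max_xI_\pi(P_x)\le C(\B_\pi)\quad\text{for every }\pi .
\]
Then there are NS codes within $C$ that implement kernels
$R'_n\ge(1-o(1))R_n$.
\end{lemma}
\begin{IEEEproof}
Let $\kappa$ be the size of the alphabet of $(X,Z)$. There are at most
$(n+1)^\kappa$ joint types. A nonempty conditional type class with
conditional entropy $h$ has between $(n+1)^{-\kappa}2^{nh}$ and
$2^{nh}$ elements \cite[Ch.~2]{CK}.

The indicator of a joint type is at most the product, over $v$, of the
indicators that $(x_{\preceq v},z_{\preceq v})$ has the corresponding
marginal type. Evaluating from the inside, its ordered value is at most
$\prod_v2^{nH(Z_v|X_{\preceq v},Z_{\prec v})}$. Summing over types and
using \eqref{eq:I2},
\[
\omega_\pi(R_n)\le(n+1)^{2\kappa}2^{n\max_xI_\pi(P_x)}
\le2^{n(C(\B_\pi)+\epsilon_n)}
\]
for all $\pi$, where $0\le\epsilon_n\to0$. Put
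$M_e=\lceil2^{n(C_e+\epsilon_n)}\rceil$. Then \eqref{eq:fit} holds by
this estimate if $\B_\pi\neq\emptyset$, and by hypothesis otherwise.
Apply Theorem~\ref{thm:main}(b) with $L=n$.
\end{IEEEproof}

For $\K\subseteq\V$, let $\set P(\K)$ be the set of laws $P'$ of $X$
that agree with $P$ on $X_{\An(w)}$ for each $w\in\K$ separately.

\begin{theorem}[Correlated sources and function demands]\label{thm:lossless}
In the lossless problem on an acyclic network, $C$ is achievable by NS
codes if and only if
\begin{equation}\label{eq:lossless}
\sum_{w\in\K}H_{P'}\bigl(Z_w\mid X_{\preceq w},
Z_{\{v\in\K:v\prec w\}}\bigr)\le C(\B_\pi)
\end{equation}
for every $\K\subseteq\V$, every ordering $\pi$ and every
$P'\in\set P(\K)$. In particular, \eqref{eq:lossless} is an outer bound
for ordinary codes.
\end{theorem}
\begin{IEEEproof}
By \eqref{eq:I2}, the left side of \eqref{eq:lossless} is $I_\pi(X,Z)$
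under $P'$, with the demands outside $\K$ replaced by constants.

Suppose $C$ is achievable, and feed the codes with letters of law $P'$.
By Theorem~\ref{thm:main}(a) and Lemma~\ref{lem:anc}, the error
probability at $w$ depends only on the law of $X_{\An(w)}$. So it still
tends to zero for each $w\in\K$. In Lemma~\ref{lem:conv}, replace the
outputs outside $\K$ by constants. The law of
$(X^{(\tau)},\hat Z^{(\tau)}_\K)$ converges to that of $(X,Z_\K)$ under
$P'$, and continuity of entropy gives \eqref{eq:lossless}.

Conversely, define a deterministic kernel $R_n$ as follows. Node $w$
\emph{passes} if the type of $x_{\An(w)}$ is within $n^{-1/3}$ of its
law under $P$, in total variation. If it passes, $z_w$ is $f_w$ applied
letter by letter. Otherwise $z_w$ is a fixed constant sequence. Under
$P$, all nodes pass with probability tending to one.

The output $z$ is the only sequence with its joint type $P_x$, and (P4)
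gives $\omega_\pi(R_n)=1$ for topological $\pi$. Any sequence of inputs
of growing length has a subsequence along which the set $\K$ of passing
nodes is constant and the type converges. The limit lies in
$\set P(\K)$. So \eqref{eq:lossless} and continuity give
$\limsup_n\max_xI_\pi(P_x)\le C(\B_\pi)$, and Lemma~\ref{lem:types}
applies.
\end{IEEEproof}

\begin{corollary}\label{cor:single}
The inequalities \eqref{eq:lossless} with $\K=\{w\}$ are equivalent to
the cut-set conditions
\[
H(Z_w|X_\T)\le C(\text{edges entering }\T),\quad w\in\T\subseteq\An(w).
\]
With a single sink, these conditions are therefore exact for NS codes.
\end{corollary}
\begin{IEEEproof}
Given $\T$, take $P'=P$ and list $\T$ and then $\T^c$, each in
topological order. Then $w$ is last in $\T$, and $\B_\pi$ consists of
the edges entering $\T$. Conversely, given $\pi$ and $P'$, let
$\T=\{v\in\An(w):v\preceq w\}$. The left side of \eqref{eq:lossless} is
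at most $H_P(Z_w|X_\T)$, and every edge entering $\T$ lies in $\B_\pi$.
\end{IEEEproof}

The same two lemmas handle distortion. Fix finite output alphabets,
finitely many real-valued distortion measures $d_j(x,z)$ and levels
$D_j$. Here a source node is one whose input alphabet has more than one
letter, and a sink is one whose output alphabet does.

\begin{theorem}[Lossy demands]\label{thm:lossy}
Suppose that every source node lies in $\An(w)$ for every sink $w$.
There are NS codes within $C$ whose expected per-letter distortions
have limit superior at most $D_j$, for all $j$, if and only if some
conditional law of $Z$ given $X\sim P$ satisfies
\[
\mathbb E\,d_j(X,Z)\le D_j,\qquad I_\pi(X,Z)\le C(\B_\pi)
\]
for all $j$ and $\pi$.
\end{theorem}
\begin{IEEEproof}
For necessity, take a limit point of the laws in Lemma~\ref{lem:conv}.
For sufficiency, consider first an $x$ whose type is within $n^{-1/3}$
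of $P$. Rounding the given conditional law yields a joint type $P_x$,
and these types converge uniformly to the law of $(X,Z)$. For other
$x$, let $z$ be a constant sequence, so that $I_\pi(P_x)=0$. In a
topological order, all nontrivial maxima precede all nontrivial sums,
so $\omega_\pi(R_n)=1$. Lemma~\ref{lem:types} applies, and the
distortions converge because the $d_j$ are bounded.
\end{IEEEproof}

\subsection{Comparison with Known Bounds}

\begin{corollary}\label{cor:fd}
In the session model, \eqref{eq:lossless} implies \eqref{eq:fd} for
every determining set $\{U_\A,Y_{\W^c}\}$.
\end{corollary}
\begin{IEEEproof}
Take $\K=\V$ and $P'=P$, and let $\pi$ be an order in which the nodes
are processed. A backward edge is known before its tail is processed,
so $\B_\pi\subseteq\A$. Every source in $X_{\preceq v}$ is known before
$v$ is processed, so it occurs in $Y_{\W^c}$ or in $Z_{\prec v}$. The
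left side of \eqref{eq:lossless} is therefore at least
\[
\sum_vH(Z_v\mid Y_{\W^c},Z_{\prec v})=H(Z_\V\mid Y_{\W^c}).
\]
This equals $H(Y_\W|Y_{\W^c})$, since every source in $\W$ becomes
known by being demanded.
\end{IEEEproof}

The pseudo-entropy form of the bound in \cite{TGC09} is recovered in
the same way. Let $g$ be a polymatroid that satisfies the encoding and
decoding constraints, and write $U=U_{\B_\pi}$. By induction along
$\pi$, each $Z_v$ is a function of $(U,X_{\preceq v})$. Hence
\begin{multline*}
g(Z_v|X_{\preceq v},Z_{\prec v})\\
\le g(U|X_{\prec v},Z_{\prec v})-g(U|X_{\preceq v},Z_{\preceq v}),
\end{multline*}
and the sum over $v$ is at most $g(U)$. The proof of
Corollary~\ref{cor:fd} uses only the polymatroid axioms. The
inequalities with $P'\ne P$, however, go beyond the LP bound.

Call an outer bound for ordinary codes in the session model
\emph{entropy-based} if it is valid for all source laws and depends on
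the law only through the joint entropies of the sources. Examples are
\eqref{eq:fd}, the LP bound $\set R(\Gamma)$ and the almost entropic
bound $\set R(\bar\Gamma^*)$ of \cite[Definition 6]{TGC16}.

\begin{theorem}\label{thm:gap}
For every $k\ge2$ and $0<\delta<1$ there is an instance of the session
model with correlated sources, $k$ sinks and an edge $e_0$, such that
the following hold when all other edges have capacity $k$.
\begin{enumerate}
\item[(a)] The bound \eqref{eq:lossless} requires $C_{e_0}\ge k\delta$,
and ordinary codes achieve this value.
\item[(b)] Every entropy-based bound allows
$C_{e_0}=\delta+\dots+\delta^k$.
\end{enumerate}
The ratio of the two values exceeds $k(1-\delta)$.
\end{theorem}
\begin{IEEEproof}
A node $\sigma$ holds independent uniform bits $Y_1,\dots,Y_k$. The
edge $e_0$ joins $\sigma$ to a relay $\rho$, which has an edge to each
sink $t_i$. Sink $t_i$ demands $Y_i$ and holds a source $V_i$. This
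source equals $(Y_1,\dots,Y_k)$ with probability $1-\delta$ and is an
erasure symbol otherwise. The erasures are independent of each other
and of the bits.

(a) Let $\K$ be the set of sinks, and let $P'$ erase all the $V_i$
together with probability $\delta$. Then $P'\in\set P(\K)$. For
$\rho\prec t_1\prec\dots\prec t_k\prec\sigma$ we have
$\B_\pi=\{e_0\}$, and each term of \eqref{eq:lossless} equals $\delta$.
Sending a Slepian--Wolf description \cite{SW} of each $Y_i$, at rate
$H(Y_i|V_i)=\delta$, achieves $k\delta$.

(b) We construct other sources with the same joint entropies. For
$1\le i\le k$ and $\A\subseteq\{1,\dots,k\}$, take independent
variables $T_{i,\A}$ of entropy $(1-\delta)^{|\A|}\delta^{k-|\A|}$.
Take further independent variables $N_j$ whose entropy is the binary
entropy $h(\delta)$. Let $\tilde Y_i$ list all the $T_{i,\A}$. Let
$\tilde V_j$ list $N_j$ and all the $T_{i,\A}$, for every $i$, with
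$j\in\A$. In both systems, any $a$ of the demanded sources and any $b$
of the side sources have joint entropy
\[
b\,h(\delta)+a+(k-a)(1-\delta^b).
\]

For the new sources, compress each $T_{i,\A}$ to its entropy. For each
nonempty $\D\subseteq\{1,\dots,k\}$, broadcast the bitwise sum of the
descriptions of $T_{i,\D\setminus i}$, $i\in\D$. Sink $t_i$ with
$i\in\D$ knows every summand but its own. It thus recovers every part
of $\tilde Y_i$ that it lacks. The total rate is
\[
\sum_{\D\ne\emptyset}(1-\delta)^{|\D|-1}\delta^{k-|\D|+1}
=\delta+\dots+\delta^k<\frac{\delta}{1-\delta}.
\]
An entropy-based bound must allow this rate for the new sources, and
hence for the original ones.
\end{IEEEproof}

The value in (a) is also an instance of source coding with degraded
side information \cite{HB}. The code in (b) is the decentralized
caching scheme of Maddah-Ali and Niesen \cite{MN}. Their role here is
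to measure what entropy-based bounds lose. With $k$ sinks,
\eqref{eq:lossless} cannot gain more than a factor $k$ over all such
bounds. Indeed, the conditions of Corollary~\ref{cor:single} are
entropy-based, and they bound each of the at most $k$ nonzero terms of
\eqref{eq:lossless} by $C(\B_\pi)$.

In the session model, the gain over \eqref{eq:fd} disappears if the
sources are independent and each is held at one node. Given $\K$ and
$\pi$, let $\W$ be the set of sources demanded by a node of $\K$ that
precedes their holder. The left side of \eqref{eq:lossless} is then at
most $\sum_{s\in\W}H(Y_s)$. Processing the nodes in the order $\pi$
shows that $\{U_{\B_\pi},Y_{\W^c}\}$ is determining, so \eqref{eq:fd}
for this set implies \eqref{eq:lossless}. In this case the LP bound can
be strictly tighter for ordinary codes \cite{KATW}. We do not claim to
dominate the bounds that exploit independence \cite{KS,HKL},
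\cite[Theorem 3]{TGC16}, or those with auxiliary variables
\cite{GYJ,TCG}. Nor do we claim an efficient algorithm for checking all
orderings.

\section{Conclusion}

The functional dependence bound is a special case of an inequality that
applies to every finite task on an acyclic network of noiseless links:
the backward edges of each node ordering must carry the ordered value
of the task. When all nodes share a non-signaling box, these
inequalities describe what the network can do, up to an error
$\epsilon$ and $\log(1/\epsilon)+O(N\log N)$ bits per link.

For correlated memoryless sources this yields a single-letter outer
bound for ordinary codes. It is never weaker than the functional
dependence bound for such sources, and it can improve on all
entropy-based bounds by a factor approaching the number of sinks.
Whether the error in Theorem~\ref{thm:main}(b) can be removed at a cost
depending only on the network remains open.

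\end{document}
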